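# Experimental Design for Policy Choice within $O(n^{-2})$ of the Bayes Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker designs the second wave of an experiment and then selects a constrained policy. Higbee (2026) showed that a prior-free approximation to this dynamic program is optimal to first order, in an iterated limit over shrinking priors. We compare the approximation with the exact finite-sample program. If first-wave precision is measured by observed information, its Bayes regret exceeds the minimum by $O(n^{-2})$ under a fixed smooth prior, even when it is unclear which constraints bind. More generally, the excess is at most $C/(nK^2)$ for smooth priors spread over $K$ standard errors, uniformly in $n$ and $K$. No prior-free procedure has a better rate. A design that takes the estimated binding constraints as known is also first-order optimal, but can lose order $n^{-3/2}$. Under Higbee's own assumptions and prior, we obtain the sharp rate $1/K$ in his theorem.

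## 1 Introduction

An experiment run to inform a policy should be judged by the welfare of that policy. When the policy is constrained, the best experiment depends on which constraints bind, since little is gained by measuring a margin that will not be used. A first wave of data may leave this question open. The exact Bayesian answer is then a dynamic program whose state is the whole dataset.

Higbee (2026) replaces this program with a Gaussian and quadratic one that needs no prior. His main theorem restricts the prior to a ball of radius $K/\sqrt n$. It states that $n$ times the excess Bayes regret vanishes when first $n\to\infty$ and then $K\to\infty$.

The theorem gives no rate and does not cover a fixed prior. It also cannot detect the feature for which the method was built. The binding constraints are in doubt with prior probability of order $1/K$, so a design that ignores this doubt is optimal in the same iterated limit. Separating the two designs requires an error bound of smaller order than $1/K$.

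We prove such a bound, for finite $n$ and against the exact dynamic program. We make one change to the procedure: the first wave is summarized by its observed information. For smooth priors of width $K/\sqrt n$, Theorem 2 gives

$$n\times(\text{excess Bayes regret})\le C/K^2 ,$$

with one constant for all $n$ and all $K$ from $1$ to order $\sqrt n$. For a fixed prior, the excess is therefore $O(n^{-2})$, while regret itself is of order $n^{-1}$. Theorem 3 shows that no prior-free procedure improves on this rate, as long as the optimal policy responds to the parameter.

Both ingredients of the procedure are needed. In a two-parameter example with fixed priors, treating the binding constraints as known costs order $n^{-3/2}$. The original procedure, which estimates information by the outer product of scores, can lose the same order.

These results use more smoothness than Higbee assumes. They do not use his stochastic equicontinuity or uniform integrability conditions. Theorem 4 keeps his assumptions, procedure and prior unchanged, and strengthens his conclusion from $o(1)$ to $O(1/K)$, which is sharp.

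The main difficulty is that the optimal policy has kinks where the binding constraints change, so the usual higher-order expansions are unavailable. We split the value of information into a quadratic part and a remainder that is small away from the kinks. An exact identity for the posterior score handles the first part. A Gaussian approximation with a rate, weighted by distance to the kinks, handles the second.

### 1.1 Related Literature

The decision problem, the design criterion and the one-step policy are due to Higbee (2026), the closest work. The criterion is a value of sample information, as in Frazier, Powell and Dayanik (2009). Limit experiments for treatment choice and adaptive sampling (Hirano and Porter 2009, 2025) yield first-order comparisons. For smooth unconstrained decisions, Tan and Frazier (2022) reduce design to a classical trace criterion (Pukelsheim 2006). Yamin (2026) studies finite-sample rules for choosing a treatment probability from a pilot.

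Designing with observed information is an idea of Lane (2020), building on Efron and Hinkley (1978). Lane proves higher-order gains for smooth estimation criteria. Second-order Bayes efficiency is classical in sequential estimation (Woodroofe 1981) and in sequential design with finitely many states (Keener 1984). These papers do not treat a constrained decision whose binding constraints change within the support of the prior.

Integrating by parts against the posterior is the device behind the van Trees inequality (Gill and Levit 1995) and the expansions of Weng and Woodroofe (2000). The rate $K^{-2}$ has a counterpart in the estimation of a bounded normal mean (Bickel 1981). Our central limit lemma is a variant of Stein's method for smooth test functions (Chatterjee and Meckes 2008).

### 1.2 Outline

Section 2 sets up the problem and Section 3 defines the procedures. Section 4 states the optimality results, and Section 5 gives the example. Proofs are in the appendices.

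## 2 Environment and decision problem

### 2.1 Welfare and regret

Welfare is $W(\pi,\theta)$. The policy lies in $\Pi=\{\pi\in\mathbb R^k:g(\pi)\le0\}$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^\ell$ with nonempty interior. All priors are supported in a fixed compact set $\Theta^\circ\subset\operatorname{int}\Theta$. Let $\pi^*(\theta)$ maximize $W(\cdot,\theta)$ on $\Pi$, and let

$$R(\pi,\theta)=W(\pi^*(\theta),\theta)-W(\pi,\theta).$$

### 2.2 The data

There are $n$ units with fixed covariates $x_i$, split into two waves with data $D_1$ and $D_2$. Treatments $z_i$ are drawn independently, from a fixed design in the first wave and from a chosen design $d\in\Delta$ in the second. Given treatments, outcomes are independent with densities $p(y_i\mid z_i,x_i;\theta)$.

Let $L_t(\theta)$ be the log-likelihood of the outcomes in wave $t$. Define

$$A_t=n^{-1/2}\nabla L_t,\qquad \mathcal J_t=-n^{-1}\nabla^2L_t,\qquad J_1(\theta)=E_\theta[A_1A_1'],\qquad J_2(d,\theta)=E_{d,\theta}[A_2A_2'].$$

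Thus $\mathcal J_t$ is observed information and $J_t$ is expected information, both divided by the total sample size.

### 2.3 Excess regret

A procedure consists of a design rule $\delta(D_1,U)$ and a policy rule $\pi(D_1,D_2,U)$, where $U$ is an independent randomizer. Its normalized Bayes regret and excess regret under a prior density $q$ are

$$\mathcal R_n(\delta,\pi;q)=n\int E_\theta R(\pi,\theta)\,q(\theta)\,d\theta,\qquad \mathcal E_n(\delta,\pi;q)=\mathcal R_n(\delta,\pi;q)-\inf_{\delta',\pi'}\mathcal R_n(\delta',\pi';q).$$

The infimum is the value of the exact two-wave dynamic program for a decision maker who knows $q$.

## 3 Approximate solution method

### 3.1 Quadratic approximation

Let $\bar\theta$ maximize $L_1$ on $\Theta$, and put $\bar\pi=\pi^*(\bar\theta)$. Let $D(\theta)$, $B(\theta)$ and $H(\theta)$ be $-\nabla_\pi W$, $-\nabla^2_{\pi\theta}W$ and $-\nabla^2_{\pi\pi}W$ at $(\pi^*(\theta),\theta)$. An omitted argument means $\theta=\bar\theta$. For $c\in\sqrt n(\Pi-\bar\pi)$ and $v\in\mathbb R^\ell$, set

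$$Q(c,v)=\sqrt n\,c'D+c'Bv+\tfrac12c'Hc,\qquad \Gamma(v)=\arg\min_cQ(c,v),\qquad f(v)=-\min_cQ(c,v).$$

The number $f(v)$ approximates the normalized gain from revising the policy when the estimate moves by $v/\sqrt n$.

### 3.2 Design and policy

Put $\hat J_1=\mathcal J_1(\bar\theta)$ if $\frac12J_1(\bar\theta)\preceq\mathcal J_1(\bar\theta)\preceq2J_1(\bar\theta)$, and $\hat J_1=J_1(\bar\theta)$ otherwise. Let $\hat J(d)=\hat J_1+J_2(d,\bar\theta)$. The design criterion is

$$\Phi(d)=E f(Z_d),\qquad Z_d\sim N\big(0,\ \hat J_1^{-1}-\hat J(d)^{-1}\big),$$

where the expectation is over $Z_d$ alone. The proposed design $\hat\delta$ maximizes $\Phi$ on $\Delta$, and $\Phi^*$ denotes the maximum. After any design rule $\delta$, the one-step policy is

$$\hat\pi=\bar\pi+\Gamma(\hat v)/\sqrt n,\qquad \hat v=\hat J(\delta)^{-1}A_2(\bar\theta).$$

### 3.3 Two comparison procedures

*Higbee's procedure* is the one above with $\hat J_1$ replaced by the outer product of first-wave scores at $\bar\theta$, divided by $n$.

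The *active-set design* treats the constraints that bind at $\bar\pi$ as known. Let $\lambda(\theta)$ be the Lagrange multiplier at $\pi^*(\theta)$, and let $H_\lambda=H+\sum_j\lambda_j\nabla^2g_j$. Let the columns of $T$ be an orthonormal basis of the directions orthogonal to all active constraint gradients. With every term evaluated at $\theta$, define

$$G(\theta)=-T(T'H_\lambda T)^{-1}T'B,\qquad M(\theta)=-B'G\succeq0 .$$

Both are zero if there are no such directions. Under strict complementarity, $G$ is the Jacobian of $\pi^*$. The active-set design minimizes $\operatorname{tr}(M\hat J(d)^{-1})$ and is followed by $\hat\pi$.

## 4 Asymptotic optimality

Throughout, $C$ and $\gamma$ are positive constants that may change between lines. They do not depend on $n$, $K$ or the design rule. In Theorem 1 they do not depend on the prior, and in Theorem 2 they depend on it only through the bound $b$ introduced below.

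### 4.1 The excess regret of an arbitrary design

**Assumption 1 (Likelihood).**

1. $\log p(y\mid z,x;\cdot)$ is $C^4$ near $\Theta$. The supremum over $\Theta$ of its derivatives of orders one to four has moments of every order, bounded uniformly in $(z,x,\theta)$.
2. For some $\kappa>0$, $n^{-1}E_\theta[L_1(\theta)-L_1(t)]\ge\kappa|t-\theta|^2$ for all $\theta,t\in\Theta$ and all $n$.
3. $\Delta$ is a compact metric space and $J_2(\cdot,\theta)$ is continuous.

Item 1 holds in logit models with a smooth index on compact sets. Item 2 says that the first wave identifies $\theta$. Item 3 only ensures measurable maximizers. The second-wave information may be singular, and the optimal design need not be unique.

**Assumption 2 (Policy problem).** $\Pi$ is compact, each $g_j$ is convex and $C^3$, and $W$ is $C^4$ near $\Pi\times\Theta$. For every $\theta\in\Theta$, the maximizer $\pi^*(\theta)$ is unique, $H(\theta)$ is positive definite, and the active constraint gradients are linearly independent.

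Strict complementarity is not assumed. We measure it by the margin $\mu$ and an associated weight,

$$\mu(\theta)=\min_j\{\lambda_j(\theta)-g_j(\pi^*(\theta))\}\ge0,\qquad w_n(\theta)=n^{-1/2}+(1+\sqrt n\,\mu(\theta))^{-2}.$$

The weight is of order one exactly when the margin is $O(n^{-1/2})$. For a $C^2$ density $q$ on $\mathbb R^\ell$, with $|\nabla q|^2/q=0$ where $q=0$, define

$$\eta_n(q)=\frac1n\int\Big(q+\frac{|\nabla q|^2}{q}+|\nabla^2q|\Big)+\Big(\int w_nq\Big)^{1/2}\Big(\frac1n\int w_n\Big(q+\frac{|\nabla q|^2}{q}\Big)\Big)^{1/2}.$$

**Theorem 1 (Representation of excess regret).** *Under Assumptions 1 and 2, for every $n$, every $C^2$ prior $q$, every design rule $\delta$ and every policy rule $\pi$,*

$$\mathcal E_n(\delta,\pi;q)\ge E[\Phi^*-\Phi(\delta)]-C\eta_n(q),\qquad \mathcal E_n(\delta,\hat\pi;q)\le E[\Phi^*-\Phi(\delta)]+C\eta_n(q).$$

*Expectations are taken under the prior predictive law of the first wave.*

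So, up to $\eta_n$, the cost of any design is its expected shortfall in a criterion that does not involve the prior.

### 4.2 Uniform optimality

For $0<s\le\operatorname{diam}\Theta$, let $\mathcal Q(s,b)$ be the set of $C^2$ priors that are supported in some ball of radius $s$ and satisfy $q+s^2|\nabla^2q|\le bs^{-\ell}$. Write $K=s\sqrt n$. Fixing $K$ gives local priors, and fixing $s$ gives priors that do not change with $n$.

**Assumption 3 (Margin).** For every ball $\mathcal B$ of radius $s$ and every $t>0$, $\operatorname{vol}\{\theta\in\Theta\cap\mathcal B:\mu(\theta)\le t\}\le Cts^{\ell-1}$.

This holds if $\mu$ is at least a constant times the distance to a finite union of compact $C^1$ hypersurfaces. It allows priors centered where several constraints are weakly active.

**Theorem 2 (Uniform optimality).** *Under Assumptions 1–3, for all $n$ and $s$ with $K\ge1$,*

$$\sup_{q\in\mathcal Q(s,b)}\mathcal E_n(\hat\delta,\hat\pi;q)\le\frac{C}{K^2}.$$

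*In particular, for each fixed $C^2$ prior, the unnormalized Bayes regret of $(\hat\delta,\hat\pi)$ exceeds the minimum by $O(n^{-2})$. Without Assumption 3, the display holds with $C/K$ on the right.*

This is our main result. The next theorem shows that its rate is the unavoidable cost of not knowing the prior.

**Theorem 3 (Lower bound).** *Let Assumptions 1 and 2 hold. Suppose that $\mu(\theta_0)>0$ and $M(\theta_0)\ne0$ at some $\theta_0\in\operatorname{int}\Theta^\circ$. Then there are $b,s_0,\gamma>0$ with the following property. For each $s\le s_0$ there are two priors $q_0,q_1\in\mathcal Q(s,b)$ such that, for all $n$ with $K\ge1$, every procedure satisfies*

$$\max\{\mathcal E_n(\delta,\pi;q_0),\ \mathcal E_n(\delta,\pi;q_1)\}\ge\gamma/K^2 .$$

We can also bound the comparison procedures and treat Higbee's prior $q_{n,K}$. This is a density $q$ restricted to the ball of radius $K/\sqrt n$ around $\theta_0$ and renormalized.

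**Proposition 1.** *Let Assumptions 1–3 hold.*

1. *On $\mathcal Q(s,b)$ with $K\ge1$, the active-set design has $\mathcal E_n\le C/K$, and Higbee's procedure has $\mathcal E_n\le C(K^{-2}+n^{-1/2})$.*
2. *Suppose $q$ is $C^2$ and positive near $\theta_0\in\operatorname{int}\Theta^\circ$. Under $q_{n,K}$, all three procedures have $\mathcal E_n\le C/K$ whenever $2\le K\le\gamma\sqrt n$.*

By item 2, the active-set design is optimal in the iterated limit as well. Section 5 shows that it can fail the bound of Theorem 2.

### 4.3 The rate under the original assumptions

Let $\mathcal R^H_{n,K}$ be the normalized Bayes regret of Higbee's procedure under $q_{n,K}$. Let $\mathcal R^{**}_{\infty,K}$ be the minimal Bayes regret in his limit experiment. His Theorem 3 states that $\limsup_n\{\mathcal R^H_{n,K}-\mathcal R^{**}_{\infty,K}\}\to0$ as $K\to\infty$. The following result does not use our Assumptions 1–3.

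**Theorem 4 (Rate in the iterated limit).** *Under the hypotheses of Higbee's Theorem 3, for all $K\ge1$,*

$$\limsup_{n\to\infty}\{\mathcal R^H_{n,K}-\mathcal R^{**}_{\infty,K}\}\le C/K .$$

*In some models satisfying these hypotheses, the left side is at least $\gamma/K$.*

The slower rate comes from the sharp edge of the truncated prior. All our results concern Bayes regret and two-wave designs. We make no claim about minimax regret or fully sequential sampling.

## 5 An example

Take $\Theta=[-\frac12,\frac12]^2$, $\Theta^\circ=[-\frac14,\frac14]^2$, $\Pi=[-1,1]\times[0,1]$ and $W=\pi'\theta-|\pi|^2/2$. Treatment $z\in\{1,2\}$ yields $y\sim N(\theta_z,1)$. Each wave has $n/2$ units. The probability that $z=2$ is $\frac12$ in the first wave and $d$ in the second.

Here $\pi^*(\theta)=(\theta_1,\max(\theta_2,0))$ and $\mu(\theta)=|\theta_2|$. Assumptions 1–3 hold, with $\kappa=1/8$.

**Proposition 2.**

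1. *Let $\Delta=[0,1]$ and $q(\theta)=s^{-2}\chi(\theta/s)$, where $s\le\frac14$ and $\chi$ is a fixed $C^2$ density supported in the unit ball with $\chi(0)>0$. For all large $K$, the active-set design has $\mathcal E_n\ge\gamma/K$, whatever policy rule follows it.*
2. *Let $\Delta=\{0,1\}$, and let $q$ be a fixed $C^2$ prior supported in $\{\theta_2\ge\frac18\}$. For all large $n$, Higbee's design has $\mathcal E_n\ge\gamma n^{-1/2}$, whatever policy rule follows it.*

Both bounds in Proposition 1(1) are therefore attained. With these priors held fixed, each comparison design loses order $n^{-3/2}$ in welfare, while the proposed procedure loses $O(n^{-2})$.

## Appendix A. Proof of Theorem 1

Fix a design rule $\delta$ and draw $\theta$ from $q$. Let $E_1$ condition on $\mathcal F_1=\sigma(D_1,U)$ and $E_2$ on $\mathcal F_2=\sigma(D_1,D_2,U)$. Write

$$u=\sqrt n(\theta-\bar\theta),\qquad m=E_2u,\qquad \hat J_2=J_2(\delta,\bar\theta),\qquad \hat J=\hat J(\delta),\qquad \omega=w_n(\bar\theta).$$

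A random variable is $O_*(a_n)$ if, for every $p$, its $L^p(P_\theta)$ norm is at most $C_pa_n$, uniformly in $n$, $\theta\in\Theta^\circ$ and $\delta$.

### A.1 Preliminaries

The next three lemmas are proved in Appendix F.

**Lemma 1.** *The eigenvalues of $\hat J_1$ and $\hat J$ lie in $[\gamma,C]$. Both $u$ and $A_2(\theta)$ are $O_*(1)$, and $|J_2(\delta,\theta)-\hat J_2|\le Cn^{-1/2}|u|$. For an $\mathcal F_1$-measurable linear map $\dot J=O_*(1)$,*

$$A_1(\theta)=-\hat J_1u+O_*(n^{-1/2}),\qquad A_2(\bar\theta)=A_2(\theta)+\hat J_2u+O_*(n^{-1/2}),$$

$$\mathcal J_1(\theta)+J_2(\delta,\theta)=\hat J+n^{-1/2}\dot J[u]+O_*(n^{-1}).$$

*Higbee's information estimate equals $\hat J_1+O_*(n^{-1/2})$.*

**Lemma 2.**

1. *$W(\pi,\theta)-W(\pi^*(t),\theta)\le-\gamma|\pi-\pi^*(t)|^2+C|\pi-\pi^*(t)||\theta-t|$ for all $\pi\in\Pi$ and $\theta,t\in\Theta$.*
2. *$\mu$ is Lipschitz. $G$ and $M$ are bounded, and they are continuous where $\mu>0$.*
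3. *$\Gamma$ is $C$-Lipschitz, $\Gamma(0)=0$, $\nabla f=-B'\Gamma$, and*

$$|\Gamma(v)-\Gamma(\tilde v)-G(v-\tilde v)|\le C\omega(1+|v|^2+|\tilde v|^2)|v-\tilde v|.$$

Call a $C^1$ function $\varphi$ *regular* if $|\nabla\varphi(x)-\nabla\varphi(\tilde x)|\le(1+|x|^2+|\tilde x|^2)|x-\tilde x|$ for all $x,\tilde x$. By Lemma 2, the remainder

$$r(v)=f(v)-\tfrac12v'Mv$$

is $C\omega$ times a regular function, with $r(0)=0$ and $\nabla r(0)=0$.

**Lemma 3.** *Let $\varphi$ be regular.*

1. *Let $\zeta$ be $n^{-1/2}$ times a sum of at most $n$ independent centered vectors with uniformly bounded eighth moments. Let $\Sigma$ be its covariance, which may be singular. Then $|E\varphi(\zeta)-E\varphi(N(0,\Sigma))|\le Cn^{-1/2}$.*
2. *For bounded covariance matrices, $|E\varphi(N(0,\Sigma_1))-E\varphi(N(0,\Sigma_0))|\le C|\Sigma_1-\Sigma_0|$.*

### A.2 The posterior

Let $\sigma=n^{-1/2}\nabla q(\theta)/q(\theta)$, $S_1=\sigma+A_1(\theta)$ and $S=S_1+A_2(\theta)$. Assignment probabilities do not involve $\theta$. The two posteriors are therefore proportional to $qe^{L_1}$ and $qe^{L_1+L_2}$, and both have compact support. Integration by parts gives, for $C^1$ functions $\phi$ of $\theta$,

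$$E_1[S_1\phi]=-n^{-1/2}E_1\nabla\phi,\qquad E_2[S\phi]=-n^{-1/2}E_2\nabla\phi. \tag{1}$$

In particular $E_1S_1=0$, $E_2S=0$ and $E_2[S(m-u)']=I$. Define

$$\xi_1=S_1+\hat J_1u,\qquad \xi=S+\hat Ju-A_2(\bar\theta).$$

By Lemma 1, each equals $\sigma+O_*(n^{-1/2})$. Taking conditional expectations yields

$$\hat J_1E_1u=E_1\xi_1,\qquad \hat J(m-\hat v)=E_2\xi,\qquad \hat J(m-u)=S+E_2\xi-\xi. \tag{2}$$

Put $\varepsilon^2=n^{-1}+E_1[|\xi_1|^2+|\xi|^2]$ and $X^2=E_1(1+|u|+|A_2(\theta)|)^{10}$. Since $\mu$ is Lipschitz, $\omega\le Cw_n(\theta)(1+|u|)^2$. Use the $\mathcal F_1$-measurability of $\omega$, condition on $\theta$, and apply Lemma 1 to get

$$E[\omega X^2]\le C\int w_nq,\qquad E[\omega\varepsilon^2]\le\frac Cn\int w_n\Big(q+\frac{|\nabla q|^2}q\Big).$$

The second bound also holds with both weights replaced by one. By Cauchy–Schwarz,

$$E\varepsilon^2\le C\eta_n,\qquad E[\omega X\varepsilon]\le C\eta_n. \tag{3}$$

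**Lemma 4.** $E\big|E_1[(m-u)(m-u)']-\hat J^{-1}\big|\le C\eta_n$.

*Proof.* Let $e=m-u$ and $\tilde\xi=E_2\xi-\xi$. By (2), $\tilde\xi=\hat Je-S$. Since $E_1[Se']=I$, expanding $E_1[\tilde\xi\tilde\xi']$ gives the exact identity

$$E_1[ee']-\hat J^{-1}=\hat J^{-1}\big(\hat J-E_1[SS']+E_1[\tilde\xi\tilde\xi']\big)\hat J^{-1}.$$

As $E_1|\tilde\xi|^2\le\varepsilon^2$, it suffices to show that $E|E_1[SS']-\hat J|\le C\eta_n$.

Given $(\theta,\mathcal F_1)$, the score $A_2(\theta)$ has mean zero and covariance $J_2(\delta,\theta)$. Also $E_1[S_1A_1']=E_1\mathcal J_1(\theta)$ by (1). Hence

$$E_1[SS']=E_1[\mathcal J_1(\theta)+J_2(\delta,\theta)]+E_1[\sigma\sigma']+E_1[A_1\sigma'].$$

By Lemma 1, the first term is $\hat J+n^{-1/2}\dot J[E_1u]+E_1O_*(n^{-1})$. By (2), $|E_1u|\le C\varepsilon$. The expected distance of the first term from $\hat J$ is thus at most $C(n^{-1}+E\varepsilon^2)$.

The second term has expected norm at most $n^{-1}\int|\nabla q|^2/q$. For the third, $\nabla q=0$ wherever $q=0$, so integration by parts gives

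$$E_1[A_1\sigma']=-\frac1n\,\frac{\int e^{L_1}\nabla^2q}{\int e^{L_1}q}.$$

Up to the assignment probabilities, the denominator is the marginal density of $D_1$. The expected norm is therefore at most $n^{-1}\int|\nabla^2q|$. ∎

Given $\mathcal F_1$, let $Z^u\sim N(0,\hat J_1^{-1})$ and $Z^A\sim N(0,\hat J_2)$ be independent, and put $Z^m=\hat J^{-1}(\hat J_2Z^u+Z^A)$. Its covariance is $\hat J^{-1}\hat J_2\hat J_1^{-1}=\hat J_1^{-1}-\hat J^{-1}$, so $Z^m$ has the law of $Z_\delta$.

**Lemma 5.** *If $\varphi$ is an $\mathcal F_1$-measurable regular function on $\mathbb R^{2\ell}$ with $\nabla\varphi(0)=0$, then*

$$|E_1\varphi(m,u)-E_1\varphi(Z^m,Z^u)|\le CX\varepsilon .$$

*Proof.* We make three replacements. We use $|\nabla\varphi(x)|\le(1+|x|)^3$ and $E_1|m|^p\le E_1|u|^p$.

First, replace $m$ by $\tilde m=\hat J^{-1}(\hat J_2u+A_2(\theta))$. By (2), $\hat J(m-\tilde m)=E_2\xi+\xi_1-\xi$. Thus $E_1|m-\tilde m|^2\le C\varepsilon^2$, and Cauchy–Schwarz bounds the error by $CX\varepsilon$.

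Second, condition on $(\theta,\mathcal F_1)$. The map $a\mapsto\varphi(\hat J^{-1}(\hat J_2u+a),u)$ is $C(1+|u|^2)$ times a regular function. By Lemma 3, we may replace $A_2(\theta)$ by a $N(0,J_2(\delta,\theta))$ vector and then by $Z^A$. By Lemma 1, the total error is at most $Cn^{-1/2}(1+|u|)^3$. Its $E_1$-expectation is at most $CX\varepsilon$.

Third, replace $u$ by $Z^u$. The Gaussian transport inequality (Talagrand 1996) and logarithmic Sobolev inequality (Gross 1975) together give the following. If $u$ has density $\nu$, then it can be coupled with $Z\sim N(0,\Sigma)$ so that

$$E|u-Z|^2\le|\Sigma|^2\,E|\nabla\log\nu(u)+\Sigma^{-1}u|^2 .$$

Given $\mathcal F_1$, we have $\nabla\log\nu(u)+\hat J_1u=\xi_1$. So there is a coupling, independent of $Z^A$, with $E_1|u-Z^u|^2\le C\varepsilon^2$. The error is again at most $CX\varepsilon$. ∎

### A.3 The terminal policy

Let $Y(c)=n[W(\bar\pi+c/\sqrt n,\theta)-W(\bar\pi,\theta)]$ and $\bar Y(c)=E_2Y(c)$. Let $c^*$ maximize $\bar Y$. Up to a term that is the same for all procedures, $\mathcal R_n$ equals $-EY$.

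Taylor's theorem gives a homogeneous cubic polynomial $W_3$, with bounded $\mathcal F_1$-measurable coefficients, such that

$$|Y(c)+Q(c,u)-n^{-1/2}W_3(c,u)|\le Cn^{-1}(|c|+|u|)^4. \tag{4}$$

It also gives $|\nabla_c(Y(c)+Q(c,u))|\le Cn^{-1/2}(|c|+|u|)^2$. By Lemma 2(1),

$$Y(c)\le-\gamma|c|^2+C|c||u|. \tag{5}$$

**Lemma 6.** *For all $\mathcal F_2$-measurable $v$ and feasible $c$,*

$$\bar Y(c^*)-\bar Y(\Gamma(v))\le C|m-v|^2+Cn^{-1}(|v|^4+E_2|u|^4), \tag{6}$$

$$\bar Y(c^*)-\bar Y(c)\ge\gamma|c-\Gamma(m)|^2-Cn^{-1}E_2|u|^4. \tag{7}$$

*Proof.* Write $\bar Y=-Q(\cdot,v)+\tau$. Then $|\nabla\tau(c)|\le C|m-v|+Cn^{-1/2}(|c|^2+E_2|u|^2)$. Strong convexity of $Q$ on a convex set gives, with $t=|c-\Gamma(v)|$,

$$\bar Y(\Gamma(v))-\bar Y(c)\ge\gamma t^2-t\sup|\nabla\tau|, \tag{8}$$

where the supremum is over the segment joining the two points. Since $\bar Y(c^*)\ge\bar Y(0)=0$, (5) implies $|c^*|\le CE_2|u|$. Taking $c=c^*$ in (8) and optimizing over $t$ proves (6).

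For (7), take $v=m$, so that $\sup|\nabla\tau|\le Cn^{-1/2}(t^2+E_2|u|^2)$. If $t\le t_0\sqrt n$ for a small constant $t_0$, then (8) and Young's inequality give (7). Otherwise (5) gives $\bar Y(c^*)-\bar Y(c)\ge\gamma t^2-CE_2|u|^2$. We then conclude from

$$CE_2|u|^2\le\tfrac12\gamma t_0^2n+C'n^{-1}E_2|u|^4.\qquad∎$$

*Proof of Theorem 1.* Apply (6) with $v=\hat v$. By (2) and (3),

$$0\le E\bar Y(c^*)-E\bar Y(\Gamma(\hat v))\le C\eta_n. \tag{9}$$

Next apply (6) with $v=m$, and then (4). Since $Q$ is affine in its second argument,

$$E\bar Y(c^*)=\tfrac12E[m'Mm]+Er(m)+n^{-1/2}EW_3(\Gamma(m),u)+O(n^{-1}).$$

We evaluate the three terms in turn.

For the first, $E_1[mm']=E_1[uu']-E_1[(m-u)(m-u)']$. By Lemma 4, the term equals

$$\tfrac12E\big[u'Mu-\operatorname{tr}(M\hat J_1^{-1})\big]+\tfrac12E[Z^{m\prime}MZ^m]+O(\eta_n).$$

Denote the first summand by $\Omega_n(q)$. It does not depend on $\delta$.

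For the second, Lemma 5 and (3) give $Er(m)=Er(Z^m)+O(\eta_n)$.

For the third, Lemma 2(3) gives $E_1|W_3(\Gamma(m),u)-W_3(Gm,u)|\le C\omega X$. The polynomial $W_3(G\,\cdot,\cdot)$ is odd, so it has mean zero at $(Z^m,Z^u)$. Lemma 5 then gives $|E_1W_3(Gm,u)|\le CX\varepsilon$. Both $\omega$ and $\varepsilon$ are at least $n^{-1/2}$. Hence the third term is at most $CE[\omega X\varepsilon]\le C\eta_n$ in absolute value.

Adding these, and using $f(v)=\frac12v'Mv+r(v)$, we obtain

$$E\bar Y(c^*)=\Omega_n(q)+E\Phi(\delta)+O(\eta_n)$$

uniformly in $\delta$. The supremum over design rules is therefore $\Omega_n(q)+E\Phi^*+O(\eta_n)$. Subtracting proves the lower bound, and (9) gives the upper bound. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* By Theorem 1, it suffices to bound $\eta_n$. Let $q\in\mathcal Q(s,b)$ be supported in the ball $\mathcal B$, and put $\beta=bs^{-\ell-2}$. Taylor's theorem gives $0\le q(\theta-\nabla q/\beta)\le q-|\nabla q|^2/(2\beta)$. Hence $|\nabla q|^2/q\le2\beta$. As $s$ is bounded, the first term of $\eta_n$ is at most $C/(ns^2)=C/K^2$.

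By Assumption 3,

$$\int_{\Theta\cap\mathcal B}(1+\sqrt n\mu)^{-2}\le Cs^{\ell-1}\int_0^\infty\frac{2\sqrt n\,t}{(1+\sqrt n\,t)^3}\,dt=\frac{Cs^\ell}{K}.$$

Also $n^{-1/2}=s/K$. Therefore

$$\int_{\Theta\cap\mathcal B}w_n\le Cs^\ell/K. \tag{10}$$

The second term of $\eta_n$ is then at most $C(K^{-1})^{1/2}(K^{-3})^{1/2}=C/K^2$. Without Assumption 3, the bound $w_n\le2$ gives $C/K$. Finally, a fixed $C^2$ prior belongs to $\mathcal Q(\operatorname{diam}\Theta,b)$ for some $b$. ∎

*Proof of Proposition 1.* The active-set design maximizes $\Phi(d)-Er(Z_d)$, and $|Er(Z_d)|\le C\omega$. By Theorem 1, its excess regret is at most $C(\eta_n+\int w_nq)$.

Higbee's information estimate is within a small fixed distance of $\hat J_1$ outside an event of probability $O(n^{-3})$. Since $R$ is bounded, that event contributes $O(n^{-2})$ to $\mathcal R_n$. Outside it, his criterion differs from $\Phi$ by $O_*(n^{-1/2})$ uniformly in $d$, by Lemmas 1 and 3(2). His one-step estimate differs from $\hat v$ by $O_*(n^{-1/2})$. Theorem 1 and (6) bound his excess regret by $C(\eta_n+n^{-1/2})$. With (10), this proves item 1.

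For item 2, we first bound the risk at each $\theta$. Let $\hat c=\Gamma(\hat v)$. By (5), $\max Y\le C|u|^2$. Since $Q(\hat c,\hat v)\le0$, we have $Q(\hat c,u)\le C|\hat v||u-\hat v|$. Then (4) gives $nR(\hat\pi,\theta)=\max Y-Y(\hat c)=O_*(1)$ for every design rule. The same argument applies to Higbee's policy.

Choose a smooth $\chi$ with values in $[0,1]$ that equals one within distance $(K-1)/\sqrt n$ of $\theta_0$ and zero beyond distance $K/\sqrt n$. We can arrange $|\nabla\chi|\le C\sqrt n$ and $|\nabla^2\chi|\le Cn$. Let $\tilde q\propto q\chi^2$. The shell between the two radii has at most a share $C/K$ of the volume. Hence

$$\frac1n\int\Big(\tilde q+\frac{|\nabla\tilde q|^2}{\tilde q}+|\nabla^2\tilde q|\Big)\le\frac CK .$$

By (10), $\int w_n\tilde q\le C/K$, and so $\eta_n(\tilde q)\le C/K$. All three procedures thus have excess regret at most $C/K$ under $\tilde q$.

Finally, $q_{n,K}=(1-\alpha)\tilde q+\alpha q'$ for a density $q'$ and some $\alpha\le C/K$. The minimal Bayes regret under $q_{n,K}$ is at least $1-\alpha$ times that under $\tilde q$. The component $q'$ adds at most $C\alpha$ to the regret of each procedure. ∎

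## Appendix C. Proof of Theorem 3

Let $a$ be a unit eigenvector of $M_0=M(\theta_0)$ with a positive eigenvalue. Fix a $C^2$ density $\chi$ supported in the unit ball. For $t\in[0,1]$, let

$$q_t(\theta)\propto\chi\Big(\frac{\theta-\theta_0}s\Big)\exp\Big(\frac{t\,a'(\theta-\theta_0)}s\Big).$$

For small $s$, these priors lie in $\mathcal Q(s,b)$ for a fixed $b$. Their ratios lie in $[e^{-2},e^2]$, and so do the ratios of the resulting marginal laws and posteriors.

Fix a procedure, with local policy $c=\sqrt n(\pi-\bar\pi)$. Let $E^t$ denote expectation under $q_t$, and let $m_t=E^t[u\mid\mathcal F_2]$. Apply (7) under $q_0$ and under $q_1$, and add. The triangle inequality gives

$$\mathcal E_n(\delta,\pi;q_0)+\mathcal E_n(\delta,\pi;q_1)\ge\gamma E^0|\Gamma(m_1)-\Gamma(m_0)|^2-C/n. \tag{11}$$

The posterior under $q_t$ is the posterior under $q_0$ tilted by $\exp(ta'u/K)$. Thus

$$m_1-m_0=K^{-1}\int_0^1\operatorname{Cov}^t(u,a'u\mid\mathcal F_2)\,dt .$$

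By (1), $E^t[(a'S)\,a'(m_t-u)]=1$. Also $E^t|S|^2\le C$, because $K\ge1$. Cauchy–Schwarz gives $E^t\operatorname{Var}^t(a'u\mid\mathcal F_2)\ge\gamma$. With $V=E^0[1+|u|^2\mid\mathcal F_2]$, it follows that

$$E^0a'(m_1-m_0)\ge\gamma/K,\qquad |m_1-m_0|\le CV/K,\qquad |m_t|^2\le CV .$$

By Lemma 2(3),

$$|\nabla f(m_1)-\nabla f(m_0)-M_0(m_1-m_0)|\le C(|M-M_0|+\omega)V^2/K .$$

Let $s\to0$ with $n\ge s^{-2}$. Then $\bar\theta\to\theta_0$ in probability. Since $\mu(\theta_0)>0$, the bounded variable $|M-M_0|+\omega$ tends to zero in probability. The moments of $V$ are bounded, so the right side has expectation $o(1)/K$, uniformly over procedures.

For small $s$, therefore, $E^0a'(\nabla f(m_1)-\nabla f(m_0))\ge\gamma/K$. Since $\nabla f=-B'\Gamma$, we get $E^0|\Gamma(m_1)-\Gamma(m_0)|\ge\gamma/K$. The right side of (11) is then at least $(\gamma-Cs^2)/K^2$. Taking $s_0$ small completes the proof. ∎

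## Appendix D. Proof of Theorem 4

We use the following facts from Higbee (2026, Section 4.2 and Appendices B and C.1).

- In the limit experiment, one observes $\hat h_1\sim N(h,\Sigma_1)$, chooses $d$, and observes a second Gaussian signal. The pooled estimate $\hat h$ has precision $J(d)$, with eigenvalues in $[\gamma,C]$.
- The loss $R_\infty(c,h)\ge0$ is affine in $h$, apart from a term that does not involve $c$. Its minimizer $c_\infty(h)$ satisfies $R_\infty(c_\infty(\tilde h),h)\le C|h-\tilde h|^2$.
- $\mathcal R^{**}_{\infty,K}$ is the minimal Bayes risk under the uniform prior on the ball $\mathcal B_K$ of radius $K$.
- $\limsup_n\mathcal R^H_{n,K}$ is at most the Bayes risk, under that prior, of a *flat procedure*. This uses $c_\infty(\hat h)$ and a design that minimizes expected loss given $\hat h_1$ under the Lebesgue prior.

Let $E^\flat$ be expectation given $(\hat h_1,U)$ under the Lebesgue prior. Then $h\sim N(\hat h_1,\Sigma_1)$, and $\hat h-\hat h_1$ is centered Gaussian with covariance at most $\Sigma_1$. Given all the data, $h\sim N(\hat h,J(d)^{-1})$. A procedure with realized loss $R$ has uniform-prior Bayes risk

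$$\operatorname{vol}(\mathcal B_K)^{-1}\int E^\flat[R\,1\{h\in\mathcal B_K\}]\,d\hat h_1,$$

averaged over $U$.

Let $R^\flat$ be the loss of the flat procedure. Take any competing design, followed by its Bayes policy $c_\infty(\hat h_K)$, and let $R^K$ be its loss. Here $\hat h_K$ is the mean of $N(\hat h,J(d)^{-1})$ truncated to $\mathcal B_K$.

Let $p$ be the mass that this Gaussian gives to $\mathcal B_K$. Since $K\ge1$, the ball contains a unit ball within distance $\operatorname{dist}(\hat h,\mathcal B_K)+2$ of $\hat h$. Thus $\log(1/p)\le C(1+\operatorname{dist}(\hat h,\mathcal B_K)^2)$. By Jensen's inequality, for every vector $a$,

$$a'(\hat h_K-\hat h)\le\tfrac12a'J(d)^{-1}a+\log(1/p).$$

Hence $|\hat h_K-\hat h|^2\le C(1+\operatorname{dist}(\hat h,\mathcal B_K)^2)$.

Put $t=\operatorname{dist}(\hat h_1,\partial\mathcal B_K)$. If $\hat h_1\in\mathcal B_K$, then $R^K\le C(1+|h-\hat h|^2+|\hat h-\hat h_1|^2)$, so $E^\flat[(R^K)^2]\le C$. Optimality of the flat procedure and Cauchy–Schwarz give

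$$E^\flat[R^\flat1\{h\in\mathcal B_K\}]\le E^\flat R^\flat\le E^\flat R^K\le E^\flat[R^K1\{h\in\mathcal B_K\}]+Ce^{-\gamma t^2}.$$

If $\hat h_1\notin\mathcal B_K$, Cauchy–Schwarz gives $E^\flat[R^\flat1\{h\in\mathcal B_K\}]\le Ce^{-\gamma t^2}$ directly. Since $\int e^{-\gamma t^2}d\hat h_1\le CK^{\ell-1}$, the Bayes risk of the flat procedure exceeds that of the competitor by at most $C/K$.

For sharpness, take a single design, $y_i\sim N(\theta,1)$, $W=\pi\theta-\pi^2/2$, $\Pi=[-1,1]$ and $\theta_0=0$. Higbee's local policy converges in law to $\hat h\sim N(h,1)$, while the Bayes policy $\hat h_K$ lies in $[-K,K]$. By Fatou's lemma, the limiting gap is at least

$$\tfrac12E(\hat h-\hat h_K)^2\ge\tfrac12E(|\hat h|-K)_+^2\ge\gamma/K.\qquad∎$$

## Appendix E. Proof of Proposition 2

Let $j_z$ be the number of first-wave units with treatment $z$, divided by $n$. With probability tending to one, $\hat J_1=\operatorname{diag}(j_1,j_2)$, and $j_z\to\frac14$. Also $J_2(d,\theta)=\frac12\operatorname{diag}(1-d,d)$. With $x=\sqrt n\,\bar\theta_2$ and $|v|\le\sqrt n/2$,

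$$f(v)=\tfrac12v_1^2+\tfrac12(x+v_2)_+^2-\tfrac12x_+^2-x_+v_2 .$$

Using this formula for all $v$ changes $\Phi$ by $O(e^{-\gamma n})$. The resulting criterion is continuous in $(d,x,j_1,j_2)$.

*Item 1.* At $x=0$ and $j_1=j_2=\frac14$, the criterion is

$$3-\frac{1}{2(3/4-d/2)}-\frac1{4(1/4+d/2)} .$$

At $d=0$, $\frac12$ and $\frac3{10}$, it equals $3-\frac53$, $3-\frac32$ and $3-\frac{35}{24}$, respectively.

The active-set design is $d=0$ when $x\le0$, and $d=\frac12+j_1-j_2$ when $x>0$. By continuity, there is $x_0>0$ such that its shortfall in $\Phi$ is at least $\frac1{48}$ whenever $|x|\le x_0$, both $|j_z-\frac14|\le x_0$, and $n$ is large.

The prior gives probability at least $\gamma/K$ to $\{|\theta_2|\le n^{-1/2}\}$. At each such $\theta$, the event just described has probability at least $\gamma$. Theorem 1 and the bound $\eta_n\le C/K^2$ give $\mathcal E_n\ge\gamma/K-C/K^2$.

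*Item 2.* With probability tending to one, $\bar\theta_2\ge\frac1{16}$. In that case

$$\Phi(1)-\Phi(0)=\tfrac12[\phi(j_2)-\phi(j_1)]+O(e^{-\gamma n}),\qquad \phi(j)=\frac1j-\frac1{j+1/2},$$

and $\phi'(\frac14)<0$. Higbee's criterion obeys the same formula with $j_z$ replaced by $\tilde j_z=n^{-1}\sum_{z_i=z}(y_i-\bar\theta_z)^2$, summed over the first wave.

The pair $\sqrt n(j_2-j_1,\ \tilde j_2-\tilde j_1)$ is asymptotically centered normal with correlation $1/\sqrt3$. So, with probability bounded away from zero, $j_2-j_1\ge n^{-1/2}$ and $\tilde j_2-\tilde j_1\le-n^{-1/2}$. On this event his design is $d=1$, while $\Phi(0)-\Phi(1)\ge\gamma n^{-1/2}$. Theorem 1 gives $\mathcal E_n\ge\gamma n^{-1/2}-C/n$. ∎

## Appendix F. Proofs of auxiliary results

*Proof of Lemma 1.* Let $a$ be a polynomial in the derivatives of $\log p$ of order at most three. Assumption 1(1) and Fubini's theorem give $\nabla E_\theta a=E_\theta[\nabla a+a\nabla\log p]$. Hence scores have mean zero and the information identity holds. Moreover, $J_1$ and $J_2(d,\cdot)$ are bounded with bounded Lipschitz gradients, uniformly in $n$ and $d$. Assumption 1(2) gives $J_1\succeq2\kappa I$. This proves the eigenvalue bounds and the bound on $J_2(\delta,\theta)-\hat J_2$.

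By the Marcinkiewicz–Zygmund inequality, centered sums of such polynomials, divided by $\sqrt n$, are $O_*(1)$. In the second wave we apply this conditionally on $\mathcal F_1$. So $A_2(\theta)=O_*(1)$, and observed and expected information at $\theta$ differ by $O_*(n^{-1/2})$ in each wave.

Let $\nu(t)=n^{-1/2}(\nabla L_1(t)-E_\theta\nabla L_1(t))$. The inequality $L_1(\bar\theta)\ge L_1(\theta)$ and Assumption 1(2) give $\kappa|u|^2\le|u|\sup_\Theta|\nu|$. For $p>\ell$, Morrey's inequality gives

$$\sup_\Theta|\nu|^p\le C\int_\Theta(|\nu|^p+|\nabla\nu|^p),$$

and the right side has bounded expectation. Thus $u=O_*(1)$.

Consequently $\mathcal J_1(\bar\theta)$ and Higbee's estimate both equal $J_1(\bar\theta)+O_*(n^{-1/2})$. The events $\{\bar\theta\in\partial\Theta\}$ and $\{\hat J_1\ne\mathcal J_1(\bar\theta)\}$ then have probability $O(n^{-p})$ for every $p$. So $A_1(\bar\theta)$ and $\hat J_1-\mathcal J_1(\bar\theta)$ are $O_*(n^{-1})$.

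Now expand $A_1$ and $\mathcal J_1+J_2(\delta,\cdot)$ to first order about $\bar\theta$, and $A_2$ to first order about $\theta$. Each remainder is controlled by the sample average of the envelope in Assumption 1(1). This gives the three expansions, with $\dot J$ the derivative of $\mathcal J_1+J_2(\delta,\cdot)$ at $\bar\theta$. ∎

*Proof of Lemma 2.* By the maximum theorem $\pi^*$ is continuous, so $H\succeq\gamma I$ on $\Theta$. The first-order condition on the convex set $\Pi$ gives $W(\pi,t)-W(\pi^*(t),t)\le-\gamma|\pi-\pi^*(t)|^2$ within a fixed distance of $\pi^*(t)$. Uniqueness and compactness extend this to all of $\Pi$, with a smaller $\gamma$. Boundedness of $\nabla^2_{\pi\theta}W$ proves item 1. Taking $\pi=\pi^*(\theta)$ shows that $\pi^*$ is Lipschitz.

By compactness, there is a radius such that the following holds for every $\theta$. The constraints that vanish somewhere in the ball of that radius around $\pi^*(\theta)$ have gradients whose smallest singular value is at least $\gamma$ throughout the ball. Hence $\lambda$ is bounded. Subtracting the stationarity conditions at two nearby parameters shows that $\lambda$ is Lipschitz, and therefore so is $\mu$. Convexity of the $g_j$ gives $H_\lambda\succeq H$, so $G$ and $M$ are bounded. The active set is locally constant where $\mu>0$, which gives continuity there. This proves item 2.

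The first-order condition at $\bar\pi$ gives $\Gamma(0)=0$. Strong convexity makes $\Gamma$ Lipschitz, and Danskin's theorem gives $\nabla f=-B'\Gamma$. Put $\pi(t)=\bar\pi+\Gamma(\sqrt n\,t)/\sqrt n$. For small $|t|$, the subtraction argument shows that $\pi(t)$ and its multiplier move by at most $C|t|$. So for $|t|<\gamma\mu(\bar\theta)$ the active set $\mathcal A$ is unchanged, and

$$D+Bt+H(\pi-\bar\pi)+\sum_{j\in\mathcal A}\lambda_j\nabla g_j(\pi)=0,\qquad g_{\mathcal A}(\pi)=0 .$$

The Jacobian of this system in $(\pi,\lambda_{\mathcal A})$ has a uniformly bounded inverse. By the implicit function theorem, $\pi(t)$ has bounded second derivatives on this ball, and its derivative at zero is $G$.

If $|v|$ and $|\tilde v|$ are both less than $\gamma\sqrt n\mu(\bar\theta)$, the left side in item 3 is therefore at most $Cn^{-1/2}(|v|+|\tilde v|)|v-\tilde v|$. Otherwise $1\le C\omega(1+|v|^2+|\tilde v|^2)$, and the Lipschitz bound on $\Gamma$ suffices. ∎

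*Proof of Lemma 3.* After mollifying, we may assume that $\varphi$ is smooth with $|\nabla^2\varphi(x)|\le C(1+|x|^2)$. For item 2, put $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ and integrate

$$\frac d{dt}E\varphi(N(0,\Sigma_t))=\tfrac12\operatorname{tr}\big((\Sigma_1-\Sigma_0)\,E\nabla^2\varphi(N(0,\Sigma_t))\big).$$

For item 1, write $\zeta=\sum_i\zeta_i$. Every $\zeta_i$ lies in the range of $\Sigma$ almost surely. Restricting to that range, we may assume that $\Sigma$ is invertible. Let $Z\sim N(0,\Sigma)$ and $\varphi_t(x)=E\varphi(\sqrt t\,x+\sqrt{1-t}\,Z)$. Gaussian integration by parts gives

$$E\varphi(\zeta)-E\varphi(Z)=\int_0^1\frac1{2t}E\big[\zeta'\nabla\varphi_t(\zeta)-\operatorname{tr}(\Sigma\nabla^2\varphi_t(\zeta))\big]\,dt,$$

$$|\nabla^3\varphi_t(x)[a_1,a_2,a_3]|\le\frac{Ct^{3/2}}{\sqrt{1-t}}(1+|x|^2)\,|a_1||a_2||\Sigma^{-1/2}a_3| .$$

Let $\tilde\zeta_i$ be an independent copy of $\zeta_i$. The expectation in the integrand is

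$$\sum_iE\big[\zeta_i'\nabla\varphi_t(\zeta)-\tilde\zeta_i'\nabla^2\varphi_t(\zeta)\tilde\zeta_i\big].$$

Expand the $i$th term about $\zeta-\zeta_i$. By independence, the term in $\nabla\varphi_t$ has mean zero and the two terms in $\nabla^2\varphi_t$ cancel. What remains is at most $Ct^{3/2}(1-t)^{-1/2}$ times

$$\sum_iE\big[(1+|\zeta-\zeta_i|^2+|\zeta_i|^2)(|\zeta_i|^2+|\tilde\zeta_i|^2)\,|\Sigma^{-1/2}\zeta_i|\big]\le\Big(\frac Cn\Big)^{1/2}\Big(\sum_iE|\Sigma^{-1/2}\zeta_i|^2\Big)^{1/2}.$$

The inequality follows from Cauchy–Schwarz and the eighth-moment bound. The last sum equals the rank of $\Sigma$, which is at most $\ell$. Integrating over $t$ completes the proof. ∎
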